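# Exact conditions for the weak convergence of randomly indexed empirical processes under all couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen (1971) proved that the multivariate empirical process keeps its Gaussian limit at random sample sizes $N_\nu$ if $N_\nu/\nu$ converges in probability to a positive random variable $\xi$. For non-degenerate, suitably measurable Donsker classes and sample sizes tending to infinity in probability, we find a necessary and sufficient condition for this conclusion to hold under every dependence between sample sizes and observations. For stopping times and uniformly bounded classes, we find a weaker condition which is necessary and sufficient for it to hold under every non-anticipating dependence. Finally, for uniformly bounded classes and $N_\nu=\lceil\nu\xi\rceil$ with $E|\log\xi|^{1/2}<\infty$, we show that the bounded Lipschitz error $r_\nu$ caused by the dependence satisfies $\sum r_\nu^2/\nu<\infty$. The exponent 2 cannot be lowered.

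## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $Q$ on a measurable space $\mathcal X$, and let $\mathcal F$ be a class of measurable functions with $Qf=0$. Put

$$S_n(f)=\sum_{k=1}^n f(X_k),\qquad W_n=n^{-1/2}S_n,\qquad \|z\|=\sup_{f\in\mathcal F}|z(f)|.\tag{1.1}$$

Three assumptions are made throughout.

- $\mathcal F$ is a Donsker class: $W_n\rightsquigarrow W$ in $\ell^\infty(\mathcal F)$, with $W$ tight and Gaussian.
- Every $f\in\mathcal F$ is the pointwise and $L^2(Q)$ limit of a sequence from a fixed countable subclass.
- Some $f_0\in\mathcal F$ has positive variance. We write $s_n=S_n(f_0)/(Qf_0^2)^{1/2}$ and $w_n=n^{-1/2}s_n$.

We call $\mathcal F$ *bounded* if $|f|\le1$ for all $f\in\mathcal F$. The centred indicators of the lower orthants of $[0,1]^p$ form a bounded class satisfying these assumptions, for every non-degenerate $Q$. They give the process studied by Sen, and for it convergence in $\ell^\infty$ implies convergence in the Skorokhod topology.

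Let $\{N_\nu,\nu\ge1\}$ be positive integer-valued random variables with $N_\nu\to\infty$ in probability. The classical hypothesis is that, for some constants $c_\nu$,

$$N_\nu/c_\nu\to\xi\ \text{ in probability},\qquad 0<\xi<\infty.\tag{1.2}$$

For real sums, its sufficiency is due to Anscombe (1952) for constant $\xi$, to Rényi (1960) for discrete $\xi$, and to Mogyoródi (1962) and Blum, Hanson and Rosenblatt (1963) in general. Pyke (1968) treated the univariate empirical process with constant $\xi$, and Sen (1971) the multivariate process with general $\xi$.

The most general form of Sen's theorem known to us states that (1.2) implies $W_{N_\nu}\rightsquigarrow W$ for every Donsker class; see van der Vaart and Wellner (1996, Theorem 3.5.1), and also Durrett and Resnick (1977) and Klaassen and Wellner (1992). Aldous (1978) found necessary and sufficient conditions on the sequence being indexed, for prescribed classes of indices. Berti, Crimaldi, Pratelli and Rigo (2012) weakened the assumptions on that sequence while keeping (1.2). We ask instead for exact conditions on the indices.

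Let the $N_\nu$ be defined on $(\Omega_0,\mathcal A_0,P_0)$. A *coupling* is a probability measure on $\Omega_0\times\mathcal X^{\mathbb N}$ with marginals $P_0$ and $Q^{\mathbb N}$. Every joint construction of sample sizes and observations induces one. Since (1.2) involves only the joint law of the $N_\nu$, Sen's theorem asserts convergence under every coupling. The following theorem says exactly when this happens.

**Theorem 1.** *The following are equivalent.*

(i) *$W_{N_\nu}\rightsquigarrow W$ under every coupling.*

(ii) *$w_{N_\nu}$ is asymptotically standard normal under every coupling.*

(iii) *With the infimum taken over all real functions $g$,*

$$\lim_{r\to\infty}\ \limsup_{\nu\to\infty}\ \inf_g\ E\{1\wedge|\log N_\nu-g(N_1,\dots,N_r)|\}=0.\tag{1.3}$$

Under (1.2) one may take $g=\log(c_\nu N_r/c_r)$. Condition (1.3), however, requires no deterministic norming.

In sequential sampling fewer couplings can occur. Suppose that every $N_\nu$ is a stopping time of a filtration $\{\mathcal G_k,k\ge0\}$ on $\Omega_0$. Call a coupling *non-anticipating* if $X_{k+1}$ is independent of $\mathcal G_k\vee\sigma(X_1,\dots,X_k)$ for every $k\ge0$. For stopping rules based on the observations, one may always let $\mathcal G_k$ be generated by the events $\{N_\mu=n\}$, $\mu\ge1$, $n\le k$. With that choice the conditions below again involve only the joint law of the sample sizes. Define

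$$\pi^\varepsilon_{\nu,i}(n)=P\{|\log(N_\nu/n)|\le\varepsilon\mid\mathcal G_{2^i}\},\qquad I^\varepsilon_{\nu,i}=-\log\pi^\varepsilon_{\nu,i}(N_\nu).\tag{1.4}$$

Thus $I^\varepsilon_{\nu,i}$ is the information still needed at time $2^i$ to locate $N_\nu$ with relative precision $\varepsilon$.

**Theorem 2.** *Let the $N_\nu$ be stopping times of $\{\mathcal G_k\}$.*

(a) *Let $\mathcal F$ be bounded. Then $W_{N_\nu}\rightsquigarrow W$ under every non-anticipating coupling if and only if, for every $\varepsilon>0$,*

$$N_\nu^{-1/2}\sum_{i\ge0:\ 2^i<N_\nu}\min\{2^i,\ (2^iI^\varepsilon_{\nu,i})^{1/2}\}\to0\quad\text{in probability}.\tag{1.5}$$

(b) *Whether or not $\mathcal F$ is bounded, convergence under every non-anticipating coupling implies that there are finite stopping times $\tau_\nu$ and $\mathcal G_{\tau_\nu}$-measurable positive integers $\hat N_\nu$ with*

$$\tau_\nu/N_\nu\to0,\qquad \hat N_\nu/N_\nu\to1\quad\text{in probability}.\tag{1.6}$$

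*The converse holds if $\log(N_\nu/c_\nu)=O_P(1)$ for some constants $c_\nu$.*

Condition (1.6) says that the rule is asymptotically a two-stage rule, of the kind introduced by Stein (1945), with a negligible first stage. Section 6 shows that (1.5) is strictly weaker than (1.3) and strictly stronger than (1.6). In both theorems necessity refers to the whole family of couplings. A particular coupling, such as the independent one, may give convergence without these conditions.

Our last result sharpens the conclusion for the basic example of (1.2), $N_\nu=\lceil\nu\xi\rceil$. Landers and Rogge (1977) showed, for real sums, that no general order of approximation exists even when $N_\nu/\nu=\xi$. Nevertheless there is a universal bound in logarithmic mean square. Let $\mathcal H$ be the set of 1-Lipschitz functions $h:\ell^\infty(\mathcal F)\to[-1,1]$ depending on finitely many coordinates, and put

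$$d(Z,Z')=\sup_{h\in\mathcal H}|Eh(Z)-Eh(Z')|.$$

For a positive random variable $\xi$ put

$$p_j=P\{2^j\le\xi<2^{j+1}\},\qquad H(\xi)=\sum_{j\in\mathbb Z:\ p_j>0}p_j\{1+\log(1/p_j)+j^-\}^{1/2},$$

where $j^-=\max(-j,0)$. Separating the terms with $p_j<e^{-|j|}$ shows that $H(\xi)<\infty$ if $E|\log\xi|^{1/2}<\infty$.

**Theorem 3.** *Let $\mathcal F$ be bounded. Let $\xi>0$ depend arbitrarily on the observations, let $\xi^*$ have the same law and be independent of them, and put $r_\nu=d(W_{\lceil\nu\xi\rceil},W_{\lceil\nu\xi^*\rceil})$. Then*

$$\sum_{\nu\ge1}r_\nu^2/\nu\le C\,H(\xi)^2,\tag{1.7}$$

*where $C$ depends only on $\mathcal F$ and $Q$. If $d(W_n,W)=O(n^{-\alpha})$ for some $\alpha>0$, then (1.7) also holds with $d(W_{\lceil\nu\xi\rceil},W)$ in place of $r_\nu$. There is a $\xi$ with values in $\{1,2\}$ for which $\sum r_\nu^q/\nu=\infty$ for all $0<q<2$.*

For orthants the hypothesis $d(W_n,W)=O(n^{-\alpha})$ holds in every dimension. Indeed, Dedecker, Merlevède and Rio (2014) approximate $S_n$ by $n^{1/2}W$ with expected uniform error $n^{1/3}$ times a power of $\log n$.

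Section 2 collects the tools. The sufficiency half of Theorem 1 follows the classical route, through Sen's submartingale and the mixing property of Rényi (1958). The converses rest on a construction of couplings by blockwise changes of density. Testing a property against all couplings is an idea taken from the disjointness theory of Furstenberg (1967). Bounding a selection bias by the square root of an information is also a familiar principle; see Russo and Zou (2016). The theorems are proved in Sections 3–5.

## 2. Some preliminary results

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\mathcal F$ and $Q$.

For the processes considered here, $Z_\nu\rightsquigarrow W$ is equivalent to $d(Z_\nu,W)\to0$. Weak convergence to a tight limit is uniform over bounded Lipschitz functions. Conversely, $d(Z_\nu,W)\to0$ gives convergence of the finite-dimensional distributions. It also gives asymptotic equicontinuity, because half the $L^2(Q)$ modulus of continuity over the countable subclass, truncated at 1, is an increasing limit of members of $\mathcal H$. See van der Vaart and Wellner (1996, Sections 1.5 and 1.12). By Lemma 2.3.11 of that book,

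$$B=\sup_nE\|W_n\|<\infty.$$

We also use the inequality of McDiarmid (1989): if $Y$ is a function of independent variables and changes by at most $b_k$ when the $k$th is changed, then $P\{Y-EY>x\}\le\exp(-2x^2/\sum b_k^2)$. For bounded $\mathcal F$ it gives

$$\sup_nE\exp(\|W_n\|^2/8)<\infty.\tag{2.1}$$

Put $\operatorname{osc}_n(\varepsilon)=1\wedge\max\{\|W_k-W_n\|:|\log(k/n)|\le\varepsilon\}$.

**Lemma 2.1.** *For $n\ge1$, $x>0$ and $0<\varepsilon\le1$,*

$$P\{\max_{k\le n}\|S_k\|>x\}\le Bn^{1/2}/x,\qquad E\operatorname{osc}_n(\varepsilon)\le C\varepsilon^{1/4}.$$

*Proof.* As in Sen (1971), $\|S_k\|$ is a submartingale, being a countable supremum of absolute values of martingales. Doob's inequality gives the first bound. If $|\log(k/n)|\le\varepsilon$, then $|k-n|\le2\varepsilon n$ and

$$\|W_k-W_n\|\le2n^{-1/2}\|S_k-S_n\|+\varepsilon\|W_n\|.$$

Apply the first bound forwards and backwards from $n$. This gives $P\{\operatorname{osc}_n(\varepsilon)>x\}\le C\varepsilon^{1/2}/x$, and we take $x=\varepsilon^{1/4}$. Q.E.D.

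**Lemma 2.2.** *If $P(A)>0$, then $W_n\rightsquigarrow W$ under $P(\cdot\mid A)$, and $\limsup_nE\{\operatorname{osc}_n(\varepsilon)\mid A\}\le C\varepsilon^{1/4}$ for $0<\varepsilon\le1$.*

*Proof.* Let $\mathcal T_k=\sigma(X_{k+1},X_{k+2},\dots)$. By reverse martingale convergence and the zero-one law, $P(A\mid\mathcal T_k)\to P(A)$ in $L^1$. So there are $\eta_k\to0$ with $|E(Y\mid A)-EY|\le\eta_k$ for all $\mathcal T_k$-measurable $Y$ with $|Y|\le1$.

For fixed $k$, replace each $W_m$, $m>k$, by the $\mathcal T_k$-measurable process $m^{-1/2}(S_m-S_k)$. For large $n$ this changes $h(W_n)$, $h\in\mathcal H$, and $\operatorname{osc}_n(\varepsilon)$ by at most $Cn^{-1/2}\|S_k\|$. Let $n\to\infty$ and then $k\to\infty$. Q.E.D.

For the construction of couplings, let $0=k_0<k_1<\cdots$ be integers. Write $Z_b=(X_k:k_{b-1}<k\le k_b)$ and $Q_b=Q^{k_b-k_{b-1}}$.

**Lemma 2.3.** *Let $\mathcal K_0\subset\mathcal K_1\subset\cdots\subset\mathcal A_0$ be $\sigma$-fields. For $b\ge1$ let $g_b(\omega,z)\ge0$ be jointly measurable, with $\mathcal K_b$ as the $\sigma$-field for $\omega$. Suppose that*

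$$\int g_b(\cdot,z)\,Q_b(dz)=1\ \text{ a.s.},\qquad E\{g_b(\cdot,z)\mid\mathcal K_{b-1}\}=1\ \text{ a.s. for each }z.\tag{2.2}$$

*Given $\omega\in\Omega_0$, draw the $Z_b$ independently, with densities $g_b(\omega,\cdot)$ relative to $Q_b$. The result is a coupling in which $Z_b$ is independent of $\mathcal K_{b-1}\vee\sigma(Z_1,\dots,Z_{b-1})$. If $\mathcal K_b=\mathcal G_{k_{b+1}}$ for all $b$, the coupling is non-anticipating.*

*Proof.* Let $Y$ be bounded and $\mathcal K_{b-1}$-measurable, and let $\phi_1,\dots,\phi_b$ be bounded and measurable. Conditioning on $\mathcal K_{b-1}$ in the middle expression below and using (2.2), we get

$$E\Big\{Y\prod_{i\le b}\phi_i(Z_i)\Big\}=E\Big\{Y\prod_{i\le b}\int\phi_ig_i\,dQ_i\Big\}=E\Big\{Y\prod_{i<b}\phi_i(Z_i)\Big\}\int\phi_b\,dQ_b.$$

Thus $Z_b$ has law $Q_b$ and the stated independence. The last assertion follows because $\mathcal G_k\subset\mathcal K_{b-1}$ for $k_{b-1}\le k<k_b$. Q.E.D.

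**Lemma 2.4.** (a) *Put $\gamma(m,n)=\operatorname{Cov}(\sin w_m,\sin w_n)$. As $m\to\infty$, uniformly in $n\ge m$,*

$$\gamma(m,n)=e^{-1}\sinh\sqrt{m/n}+o(1).$$

(b) *There are $c>0$ and $y_0$ such that $P\{s_n\ge c\min(n,\sqrt{ny})\}\ge e^{-y/2}$ for all $n\ge1$ and $y\ge y_0$.*

*Proof.* (a) If $m\to\infty$ and $\sqrt{m/n}\to\rho$, then $(w_m,w_n)$ converges in law to a pair $(U,V)$ of jointly normal standard variables with correlation $\rho$. For this pair $E\sin U\sin V=e^{-1}\sinh\rho$. Uniformity follows by taking subsequences.

(b) Each $P\{s_k>0\}$ is positive. Together with the central limit theorem, this gives $c_1,\theta>0$ with $P\{s_k\ge c_1\sqrt k\}\ge e^{-\theta}$ for all $k$. For $y\ge2\theta$, split the $n$ observations into $r=\min(n,\lfloor y/(2\theta)\rfloor)$ groups, each of size at least $n/(2r)$. By independence, $P\{s_n\ge c_1\sqrt{nr/2}\}\ge e^{-\theta r}\ge e^{-y/2}$. Q.E.D.

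## 3. The proof of Theorem 1

Clearly (i) implies (ii).

*(iii) implies (i).* Fix a coupling and $0<\varepsilon\le1/2$. Choose $r$ and functions $g_\nu$ of $(N_1,\dots,N_r)$ with $\limsup P\{|\log N_\nu-g_\nu|>\varepsilon\}\le\varepsilon$. Choose constants $t_\nu\to\infty$ with $P\{N_\nu<t_\nu\}\to0$, and put $m_\nu=\lceil\max(e^{g_\nu},t_\nu)\rceil$. Then

$$\limsup_\nu P\{|\log(N_\nu/m_\nu)|>2\varepsilon\}\le\varepsilon.$$

On each of the countably many atoms of $\sigma(N_1,\dots,N_r)$, the sequence $m_\nu$ is deterministic and tends to infinity. Apply Lemma 2.2 on each atom and sum by dominated convergence. We obtain $d(W_{m_\nu},W)\to0$ and $\limsup E\operatorname{osc}_{m_\nu}(2\varepsilon)\le C\varepsilon^{1/4}$. Hence $\limsup d(W_{N_\nu},W)\le C\varepsilon^{1/4}+2\varepsilon$, which proves (i).

*(ii) implies (iii).* The upper limit in (1.3) is non-increasing in $r$. If (1.3) fails, it therefore exceeds some $\eta>0$ for all $r$. Start with $\nu_0=1$ and $k_0=0$. Given $\nu_{b-1}$ and $k_{b-1}$, put $l_b=b(k_{b-1}+1)$. Choose $\nu_b>\nu_{b-1}$, and then $k_b>l_b$, so that $N=N_{\nu_b}$ satisfies

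$$\inf_gE\{1\wedge|\log N-g(N_1,\dots,N_{\nu_{b-1}})|\}>\eta,\qquad P\{N\notin(l_b,k_b]\}\le1/b.\tag{3.1}$$

Let $\mathcal K_b=\sigma(N_1,\dots,N_{\nu_b})$ and $p_n=P\{N=n\mid\mathcal K_{b-1}\}$. For $n\in(l_b,k_b]$, let $u_n(Z_b)$ be $\sin\{n^{-1/2}(s_n-s_{k_{b-1}})\}$ minus its $Q_b$-mean. For other $n$ let $u_n=0$. Since $|u_n|\le2$, the functions

$$g_b(\omega,z)=1+\tfrac14\Big\{u_N(z)-\sum_np_nu_n(z)\Big\}$$

are non-negative, and they satisfy (2.2). In the coupling of Lemma 2.3,

$$Eu_N(Z_b)=\tfrac18E\sum_{m,n}p_mp_n\int(u_m-u_n)^2\,dQ_b.\tag{3.2}$$

Now $Es_{k_{b-1}}^2/l_b\le1/b$. So by Lemma 2.4(a), as $b\to\infty$ and uniformly in $l_b<m\le n\le k_b$,

$$\int(u_m-u_n)^2\,dQ_b=2e^{-1}\{\sinh1-\sinh\sqrt{m/n}\}+o(1)\ge c\{1\wedge\log(n/m)\}-o(1).$$

By (3.1),

$$E\sum_{m,n}p_mp_n\{1\wedge|\log(n/m)|\}\ge E\inf_m\sum_np_n\{1\wedge|\log(n/m)|\}\ge\eta,$$

and the pairs with an index outside $(l_b,k_b]$ have expected weight at most $2/b$. Thus (3.2) has a positive lower limit.

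The centring constants in $u_n$ tend to zero uniformly, so $u_N(Z_b)-\sin w_N\to0$ in probability. Hence $\liminf_bE\sin w_{N_{\nu_b}}>0$, and (ii) fails. Q.E.D.

## 4. The proof of Theorem 2

We usually omit the index $\nu$. Define $M$ by $2^M<N\le2^{M+1}$, so that $M\to\infty$ in probability. Write $\varphi_i(x)=\min\{2^i,(2^ix)^{1/2}\}$. This function is non-decreasing and subadditive, and

$$\varphi_i(x)\le2^{(i-l)/2}\varphi_l(x)\qquad(i\le l).\tag{4.1}$$

Both directions of the proof pass through the condition

$$\pi^\varepsilon_{M-j}(N)\to1\ \text{ in probability, for every fixed }j\ge0\text{ and }\varepsilon>0.\tag{4.2}$$

The left side is read as 1 when $M<j$. The next three lemmas do not require boundedness.

**Lemma 4.1.** *If $w_N$ is asymptotically standard normal under every non-anticipating coupling, then (4.2) holds.*

*Proof.* Fix $j$, $\varepsilon$ and an integer $K\ge j+1$. For $i>K$ put

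$$\psi_i(n)=\begin{cases}\gamma(2^i-2^{i-K},n),&2^i<n\le2^{i+K},\\0,&\text{otherwise},\end{cases}\qquad V_{\nu,i}=E\operatorname{Var}\{\psi_i(N_\nu)\mid\mathcal G_{2^i}\}.$$

Fix $a\in\{1,\dots,K\}$, and put $i_b=a+(b-1)K$ and $k_b=2^{i_b}$ for $b\ge1$. We first show that

$$\limsup_\nu\sum_{b\ge2}V_{\nu,i_b}\le C2^{-K/2}.\tag{4.3}$$

Take a subsequence along which the upper limit is attained. Since $N_\nu\to\infty$ in probability, we can thin it so that there are pairwise disjoint finite sets $J_\nu\subset\{2,3,\dots\}$ with

$$P\{k_b<N_\nu\le k_{b+1}\text{ for some }b\in J_\nu\}\to1.$$

As $V_{\nu,i_b}\le P\{k_b<N_\nu\le k_{b+1}\}$, the terms of (4.3) with $b\notin J_\nu$ have sum $o(1)$.

For $b\in J_\nu$, let $u_b(Z_b)$ be $\sin\{(s_{k_b}-s_{k_{b-1}})/(k_b-k_{b-1})^{1/2}\}$ minus its $Q_b$-mean, and put

$$\delta_b=\psi_{i_b}(N_\nu)-E\{\psi_{i_b}(N_\nu)\mid\mathcal G_{k_b}\},\qquad g_b=1+\tfrac14\delta_bu_b.$$

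Put $g_b=1$ if $b$ lies in no $J_\nu$. Then $0\le g_b\le2$. Because $N_\nu$ is a stopping time, $\delta_b$ is $\mathcal G_{k_{b+1}}$-measurable. So Lemma 2.3 gives a non-anticipating coupling.

Let $b\in J_\nu$ and $k_b<n\le k_{b+1}$, and condition on $\mathcal G_{k_{b+1}}$, which contains $\{N_\nu=n\}$. The blocks $Z_1,\dots,Z_{b+1}$ are then independent, with densities $g_1,\dots,g_b,1$. Replacing the first $b-1$ densities by 1 changes the conditional mean of $\sin w_n$ by at most

$$3n^{-1/2}\sum_{b'<b}k_{b'}^{1/2}\le C2^{-K/2}.$$

After the replacement this mean equals $E\sin w_n+\frac14\delta_b\psi_{i_b}(n)$. Since $E\sin w_n\to0$ and $E\{\delta_b\psi_{i_b}(N_\nu)\}=V_{\nu,i_b}$, it follows that

$$E\sin w_{N_\nu}\ge\tfrac14\sum_{b\in J_\nu}V_{\nu,i_b}-C2^{-K/2}-o(1).$$

The left side tends to zero, so (4.3) holds. Summing over $a$ gives

$$\limsup_\nu\sum_{i>K}V_{\nu,i}\le CK2^{-K/2}.\tag{4.4}$$

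Now let $2^{i+j}<n\le2^{i+j+1}$ and $|\log(n'/n)|>\varepsilon$. The numbers $\rho_n=\{(2^i-2^{i-K})/n\}^{1/2}$ satisfy $\rho_n\ge2^{-(j+2)/2}$ and $|\rho_n-\rho_{n'}|\ge(1-e^{-\varepsilon/2})\rho_n$. By Lemma 2.4(a), $|\psi_i(n)-\psi_i(n')|\ge c_0$ for all large $i$, where $c_0>0$ depends only on $j$ and $\varepsilon$. This includes the case in which $n'$ lies outside $(2^i,2^{i+K}]$.

A variance is half the mean square difference of two independent copies. Hence, for large $i$,

$$V_{\nu,i}\ge\tfrac12c_0^2\,E\{1-\pi_i^\varepsilon(N);\ M=i+j\}.$$

With (4.4) this gives $\limsup_\nu E\{1-\pi^\varepsilon_{M-j}(N)\}\le Cc_0^{-2}K2^{-K/2}$. Let $K\to\infty$. Q.E.D.

**Lemma 4.2.** *Under (4.2) there are integers $L=L_\nu\to\infty$ and a pair $(\tau,\hat N)$ as in (1.6), with $\tau=2^T$, such that with probability tending to one*

$$M-L-1\le T\le M-L,\qquad \min_{0\le j\le L}\pi^{1/L}_{M-j}(N)\ge1-1/L.\tag{4.5}$$

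*Proof.* Let $L\to\infty$ so slowly that $M>L$ and the second part of (4.5) hold with probability tending to one. Let $T'$ be the first $i\ge0$ at which some $n\in(2^{i+L},2^{i+L+1}]$ has $\pi_i^{1/L}(n)\ge1-1/L$. Put $T=\min(T',M+1)$. Let $\hat N$ be the least such $n$ if $T=T'$, and 1 otherwise. Then $\tau=2^T$ is a finite stopping time and $\hat N$ is $\mathcal G_\tau$-measurable.

With probability tending to one, the pair $i=M-L$, $n=N$ qualifies, so that $T=T'\le M-L$. Conditioning on $\mathcal G_{2^i}$ on the event $\{T=T'=i\}$ and summing over $i$ gives

$$P\{T=T',\ |\log(N/\hat N)|>1/L\}\le1/L.$$

Thus (1.6) holds. Also, with probability tending to one, $2^M<N\le2\hat N\le2^{T+L+2}$, whence $T\ge M-L-1$. Q.E.D.

**Lemma 4.3.** *Assume (1.6), and fix a non-anticipating coupling.*

(a) *If $\|S_\tau\|=o_P(N^{1/2})$, then $W_N\rightsquigarrow W$.*

(b) *If $w_N$ is asymptotically standard normal, then $s_\tau=o_P(N^{1/2})$.*

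*Proof.* The sequence $X_{\tau+1},X_{\tau+2},\dots$ has law $Q^{\mathbb N}$ and is independent of $(\tau,\hat N,X_1,\dots,X_\tau)$. Let $W'_n$ be its empirical process. Since $(N-\tau)/\hat N\to1$ in probability, Lemma 2.1, applied conditionally on $\hat N$, gives

$$(N/\hat N)^{1/2}W_N=\hat N^{-1/2}S_\tau+W'_{\hat N}+o_P(1)$$

in norm. Also $W'_{\hat N}\rightsquigarrow W$, because $\hat N\to\infty$ in probability. This proves (a). The same decomposition gives

$$E\exp\{it(N/\hat N)^{1/2}w_N\}=e^{-t^2/2}E\exp\{it\hat N^{-1/2}s_\tau\}+o(1).$$

Under the hypothesis of (b), the last expectation therefore tends to 1 for each $t$. Q.E.D.

*Proof of part (b).* Necessity follows from Lemmas 4.1 and 4.2. Conversely, (1.6) and $\log(N/c_\nu)=O_P(1)$ give $\tau=o_P(c_\nu)$. The maximal inequality of Lemma 2.1 then gives $\|S_\tau\|=o_P(c_\nu^{1/2})=o_P(N^{1/2})$, and Lemma 4.3(a) applies.

*Sufficiency in part (a).* The normalized term $i=M-j$ of (1.5) is at least $2^{-(j+1)/2}\min(2^i,I_i^\varepsilon)^{1/2}$. So (1.5) implies (4.2). Take $L$ and $\tau$ from Lemma 4.2, and fix a non-anticipating coupling. By Lemma 4.3(a) we need only show that $\|S_\tau\|=o_P(N^{1/2})$. Put

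$$D_i=2^{-i/2}\|S_{2^{i+1}}-S_{2^i}\|,\qquad q_i(m)=P\{|M-m|\le1\mid\mathcal G_{2^i}\}.$$

Then $D_i\le2^{i/2}$, and $D_i$ is independent of $\mathcal G_{2^i}$. By (2.1), for every $j\ge0$,

$$E\{q_{M-j}(M)e^{D_{M-j}^2/8};\ M\ge j\}\le\sum_{m\ge j}Eq_{m-j}(m)\ Ee^{D_{m-j}^2/8}\le C\sum_mP\{|M-m|\le1\}\le3C.$$

Take $\varepsilon=1/2<\log2$, so that $q_i(M)\ge\pi_i^\varepsilon(N)$. By Markov's inequality, outside an event of probability at most $C\sum_{j>L}e^{-j}$,

$$D_{M-j}^2\le8(I^\varepsilon_{M-j}+j)\qquad\text{for all }L<j\le M.$$

Hence, by (4.5), with probability tending to one,

$$\|S_\tau\|\le1+\sum_{i<M-L}2^{i/2}D_i\le1+C\sum_{i\le M}\varphi_i(I_i^\varepsilon)+CN^{1/2}\sum_{j>L}2^{-j/2}j^{1/2}.$$

By (1.5) this is $o_P(N^{1/2})$.

*Necessity in part (a).* We construct a coupling in which each large gain of information about $N$ comes with a large positive increment of $s_n$.

By Lemma 4.1 we may take $L,T,\tau$ from Lemma 4.2. Fix $\varepsilon>0$; constants may now depend on it. Divide each interval $(2^m,2^{m+1}]$, $m\ge0$, into $n_\varepsilon=\lceil1/\varepsilon\rceil$ cells of equal logarithmic length, and write $m(\lambda)=m$ for these cells $\lambda$. On $\{N\ge2\}$ let $\Lambda$ be the cell containing $N$. Put

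$$p_i(\lambda)=P\{N\in\lambda\mid\mathcal G_{2^i}\},\qquad\kappa_i=-\log p_i(\Lambda),\qquad\beta_l=(\kappa_l-\kappa_{l+1})^+.$$

Then $I_i^\varepsilon\le\kappa_i<\infty$ almost surely.

*Step 1: reduction to the $\beta_l$.* By (4.5), $\sum_{T<i\le M}\varphi_i(I_i^\varepsilon)\le C(N/L)^{1/2}$ with probability tending to one. Also by (4.5), with probability tending to one $\Lambda$ is one of $2n_\varepsilon$ cells determined by $T$. Conditioning on $\mathcal G_\tau$ gives $P\{p_T(\Lambda)\le\delta\}\le2n_\varepsilon\delta+o(1)$, so $\kappa_T=O_P(1)$.

For $i\le T$ we have $\kappa_i\le\kappa_T+\sum_{i\le l<T}\beta_l$. By subadditivity and (4.1),

$$\sum_{i\le T}\varphi_i(\kappa_i)\le C(\tau\kappa_T)^{1/2}+C\sum_{l<T}\varphi_l(\beta_l).$$

It therefore suffices to prove

$$\sum_{l<T}\varphi_l(\beta_l)=o_P(N^{1/2}).\tag{4.6}$$

This statement concerns $\Omega_0$ alone, and it is enough to verify it along a further subsequence of any given subsequence. Thin the given subsequence so that there are disjoint integer intervals $(a_\nu,a'_\nu]$, $a_\nu\ge1$, with

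$$2^{a_\nu}=o_P(N_\nu^{1/2}),\qquad P\{M_\nu\le a'_\nu\}\to1.$$

The terms of (4.6) with $l\le a_\nu$ have sum at most $2^{a_\nu+1}$ and are negligible.

*Step 2: the coupling.* Take $k_l=2^l$ for $l\ge1$. For $l\ge2$, the increment $\Delta_l=s_{2^l}-s_{2^{l-1}}$ is a function of $Z_l$. For $l\in(a_\nu,a'_\nu]$ define, using $N_\nu$,

$$R_l=\sum_{\lambda:\ m(\lambda)>l}\frac{2^{l-m(\lambda)}}{n_\varepsilon}\ \frac{p_{l+1}(\lambda)}{p_l(\lambda)},\qquad Y_l=\lfloor\log^+R_l\rfloor,$$

where a ratio with zero denominator is 0. These variables are $\mathcal G_{2^{l+1}}$-measurable, and $E(R_l\mid\mathcal G_{2^l})\le1$. Hence

$$\vartheta_y:=P\{Y_l=y\mid\mathcal G_{2^l}\}\le e^{-y}.$$

Keeping only the term $\lambda=\Lambda$ in $R_l$ shows that

$$\beta_l\le Y_l+C(M-l)\qquad(l<M).\tag{4.7}$$

By Lemma 2.4(b) there are $c>0$ and an integer $y_0$ such that $Q_l\{\Delta_l\ge c\varphi_l(y)\}\ge e^{-y/2}$ for all $l\ge2$ and $y\ge y_0$. Increase $y_0$ so that $\sum_{y\ge y_0}e^{-y/2}\le1/2$. Let $h_y\le e^{y/2}$ be the density of $Q_l$ conditioned on $\{\Delta_l\ge c\varphi_l(y)\}$, and set

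$$g_l=h_{Y_l}\ \text{ if }Y_l\ge y_0,\qquad g_l=\frac{1-\sum_{y\ge y_0}\vartheta_yh_y}{1-\sum_{y\ge y_0}\vartheta_y}\ \text{ if }Y_l<y_0.$$

In the second case $0\le g_l\le2$. Put $g_l=1$ for $l$ outside all the intervals. Both parts of (2.2) hold with $\mathcal K_l=\mathcal G_{2^{l+1}}$, so Lemma 2.3 gives a non-anticipating coupling.

*Step 3: conclusion.* In this coupling, almost surely, for $l\in(a_\nu,a'_\nu]$,

$$c\varphi_l(Y_l)\le\Delta_l+|\Delta_l|1\{Y_l<y_0\}+C2^{l/2}.$$

Given $\omega\in\Omega_0$, the middle term has mean at most $2\cdot2^{l/2}$. Summing over $a_\nu<l\le T$, on the event $\{T\le a'_\nu\}$, gives

$$c\sum_{a_\nu<l\le T}\varphi_l(Y_l)\le|s_\tau|+C2^{a_\nu}+O_P(\tau^{1/2}).$$

The right side is $o_P(N^{1/2})$ by Lemma 4.3(b). By (4.7) and (4.5), passing from $Y_l$ to $\beta_l$ for $l<T$ adds at most $CN^{1/2}\sum_{j>L}2^{-j/2}j^{1/2}$. This proves (4.6), and hence (1.5). Q.E.D.

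## 5. The proof of Theorem 3

*The upper bound.* Let $a_\nu\ge0$ be finitely supported with $\sum a_\nu^2/\nu\le1$, let $h_\nu\in\mathcal H$, and put

$$G(x)=\sum_\nu\frac{a_\nu}{\nu}\{h_\nu(W_{\lceil\nu x\rceil})-Eh_\nu(W_{\lceil\nu x\rceil})\},\qquad x>0.$$

By duality, (1.7) follows if $EG(\xi)\le CH(\xi)$ for all such choices. We bound $G$ uniformly on each dyadic interval.

Fix $j\in\mathbb Z$. For $l\ge0$ let $\Gamma_l=\{\nu:2^l\le2^j\nu<2^{l+1}\}$ and $\alpha_l=\sum_{\nu\in\Gamma_l}a_\nu/\nu$. By the Cauchy–Schwarz inequality, $\sum\alpha_l^2\le2$, and the indices with $2^j\nu<1$ contribute at most $C(1+j^-)^{1/2}$ to $|G|$.

Let $S(t)$ be the linear interpolation of $S_n$, and let $V(t)=t^{-1/2}S(t)$. Since $\mathcal F$ is bounded, $\|V(t)-W_{\lceil t\rceil}\|\le2t^{-1/2}$ for $t\ge1$. For $1\le x\le2$ put

$$U_l(x)=\sum_{\nu\in\Gamma_l}\frac{a_\nu}{\nu}\{h_\nu(V(2^j\nu x))-Eh_\nu(V(2^j\nu x))\},\qquad U=\sum_lU_l,\qquad U^*=\sup_{[1,2]}|U|.$$

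As $\sum\alpha_l2^{-l/2}\le C$, we have

$$\sup_{2^j\le x<2^{j+1}}|G(x)|\le U^*+C(1+j^-)^{1/2}.\tag{5.1}$$

Write $|\cdot|_8$ for the $L^8(P)$ norm. By (2.1) and boundedness, $E\|S(t)-S(t')\|^8\le C|t-t'|^4$ for all $t,t'\ge0$. Consequently

$$|U_l(x)-U_l(x')|_8\le C\alpha_l|x-x'|^{1/2}.\tag{5.2}$$

For $i\ge0$, let block $i$ consist of the $X_k$ with $2^{i-1}<k\le2^i$. Let $\Pi_i$ be conditional expectation given blocks $0,\dots,i$, minus conditional expectation given blocks $0,\dots,i-1$. Resampling block $i$ changes $S(t)$ by a process whose norm is $O(2^{i/2})$ in $L^8$. Also, $U_l$ depends only on blocks $i\le l+2$. By Jensen's inequality,

$$|\Pi_iU_l(x)|_8\le C\alpha_l2^{(i-l)/2}1\{i\le l+2\}.\tag{5.3}$$

Taking the geometric mean of the bounds supplied by (5.2) and (5.3), we get

$$|\Pi_i\{U_l(x)-U_l(x')\}|_8\le C\alpha_l|x-x'|^{1/4}2^{(i-l)/4}1\{i\le l+2\}.$$

For centred functions $Y$ of the observations, Burkholder's inequality gives $|Y|_8^2\le C\sum_i|\Pi_iY|_8^2$. Together with Young's convolution inequality, this yields

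$$|U(x)-U(x')|_8^2\le C|x-x'|^{1/2}\sum_i\Big(\sum_{l\ge i-2}\alpha_l2^{(i-l)/4}\Big)^2\le C|x-x'|^{1/2}.$$

In the same way (5.3) gives $|U(1)|_8\le C$. The largest increment of $U$ between neighbouring points of the dyadic grid of mesh $2^{-m}$ thus has mean at most $C2^{m/8-m/4}$. Since $U$ is continuous, summing over $m$ gives $EU^*\le C$.

Changing one observation in block $i$ changes $U^*$ by at most $b_i=2\sum_{l\ge i-2}\alpha_l2^{-l/2}$. By Young's inequality, $\sum2^ib_i^2\le C$. McDiarmid's inequality now gives $E\exp\{c(U^*)^2\}\le C$. Applying Jensen's inequality conditionally on $\{2^j\le\xi<2^{j+1}\}$, we obtain

$$E\{U^*;\ 2^j\le\xi<2^{j+1}\}\le Cp_j\{1+\log(1/p_j)\}^{1/2}.$$

The constants do not depend on $j$. Combining this with (5.1) and summing over $j$ proves (1.7).

If $d(W_n,W)=O(n^{-\alpha})$, then $d(W_{\lceil\nu\xi^*\rceil},W)\le CE\lceil\nu\xi\rceil^{-\alpha}$. Moreover $\sum_\nu\nu^{-1}\lceil\nu x\rceil^{-2\alpha}\le C\{1+\log^+(1/x)\}$. Minkowski's inequality gives the second assertion of the theorem.

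*The exponent.* Let $n_i=K^i$ and $a_i=\theta i^{-1/2}/\log(i+1)$ for $i\ge1$, with $K$ a large integer and $\theta>0$ small. In particular $\sum a_i^2\le1$ and $a_i\le4a_{i+1}$. Put

$$Y=\sum_ia_in_i^{-1/2}(s_{2n_i}-s_{n_i})=\sum_ky_k(s_k-s_{k-1}),\qquad\rho_n=n^{-1/2}\sum_{k\le n}y_k.$$

Given the observations, let $\xi=2$ with probability $\frac12+\frac14(\sin Y-E\sin Y)$, and let $\xi=1$ otherwise. Then

$$E\sin w_{\nu\xi}-E\sin w_{\nu\xi^*}=\tfrac14\{\operatorname{Cov}(\sin Y,\sin w_{2\nu})-\operatorname{Cov}(\sin Y,\sin w_\nu)\}.\tag{5.4}$$

Near zero, the logarithm $\chi$ of the characteristic function of $s_1$ satisfies

$$\chi(u+v)-\chi(u)-\chi(v)=-uv+O(|uv|(|u|+|v|)).$$

Sum this over $k\le n$ with $u=y_k$ and $v=\pm n^{-1/2}$. For large $n$ we get

$$Ee^{\mathrm i(Y\pm w_n)}=Ee^{\mathrm iY}\exp\{-\tfrac12\mp\rho_n+O(n^{-1/2})\}.$$

Therefore

$$\operatorname{Cov}(\sin Y,\sin w_n)=e^{-1/2}(E\cos Y)\sinh\rho_n+O(n^{-1/2}),\qquad E\cos Y\ge\tfrac12.$$

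If $3n_i/4\le\nu\le n_i$, then $\rho_{2\nu}\ge a_i/\sqrt8$ and $\rho_\nu\le2a_i\sum_{t\ge1}(4/\sqrt K)^t$. For large $K$ this gives $\rho_{2\nu}-\rho_\nu\ge a_i/4$. By (5.4), $r_\nu\ge ca_i$ for these $\nu$ and all large $i$. Since $\sum a_i^q=\infty$ for $0<q<2$, the series $\sum r_\nu^q/\nu$ diverges. Q.E.D.

## 6. Some examples

**Example 6.1 (a random exponent).** Let $N_\nu=\lceil\xi\nu^\alpha\rceil$, with $\xi$ and $\alpha$ positive random variables. Then (1.3) holds if and only if $\alpha$ has a discrete law.

Suppose $\alpha$ is discrete. The pair formed by $\alpha$ and a fine rounding of $\log\xi$ is a discrete function of $(N_1,N_2,\dots)$. For large $r$ it agrees with a function of $(N_1,\dots,N_r)$ outside an event of small probability, which gives (1.3). Conversely, on an atom of $\sigma(N_1,\dots,N_r)$, the inequalities $|\log N_\nu-g|\le1$ and $|\log\xi|\le K$ confine $\alpha$ to an interval of length $O(1/\log\nu)$. So the limit in (1.3) is at least the mass of the continuous part of the law of $\alpha$.

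If these $N_\nu$ are stopping times, (1.5) holds for every law of $(\xi,\alpha)$. Take $\tau=N_{\lceil\nu^{1/3}\rceil}$. Extrapolate $\log N_\mu$ linearly in $\log\mu$ from $\mu=\lceil\nu^{1/4}\rceil$ and $\mu=\lceil\nu^{1/3}\rceil$ to $\mu=\nu$, then exponentiate and round up to get $\hat N$. This gives (1.6). For a bounded class, $\|S_\tau\|\le\tau=o_P(N_\nu^{1/2})$, so Lemma 4.3(a) and Theorem 2(a) apply.

**Example 6.2 (convergence in law).** Let the $N_\nu$ be stopping times. Suppose that $N_\nu/\nu$ converges only in law to a positive limit, and that $N_{\lceil\nu/2\rceil}/N_\nu\to1/2$ in probability. Then (1.6) holds with $\tau=N_{\lceil\nu/2^L\rceil}$ and $\hat N=2^L\tau$, if $L\to\infty$ slowly enough. By Theorem 2(b), $W_{N_\nu}\rightsquigarrow W$ under every non-anticipating coupling, whether or not $\mathcal F$ is bounded.

**Example 6.3 (a sharp threshold for two-stage rules).** Let $J_\nu$ be independent and uniform on $\{\nu+1,\dots,2\nu\}$, and put $\tau_\nu=2^{J_\nu}$. Let $\{\mathcal G_k\}$ be the smallest filtration making all $\tau_\nu$ stopping times. Let $N_\nu=\lambda_\nu\tau_\nu$ with integers $\lambda_\nu\to\infty$, so that (1.6) holds.

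For $\varepsilon<\log2$, we have $I^\varepsilon_{\nu,i}=\log\min(\nu,2\nu-i)$ if $i<J_\nu$, and $I^\varepsilon_{\nu,i}=0$ otherwise. For large $\nu$, the sum in (1.5) is at most $C(\tau_\nu\log\nu)^{1/2}$. Its term $i=J_\nu-1$ is at least $c(\tau_\nu\log\nu)^{1/2}$ with probability at least $1/2$. Hence, for bounded classes, convergence under every non-anticipating coupling holds exactly when $\lambda_\nu/\log\nu\to\infty$, that is, when $\tau_\nu\log\log\tau_\nu=o(N_\nu)$.
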